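# Kernel classification with missing data: which kernels make resubstitution consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract** Choosing the bandwidths of a kernel classifier by minimizing its training error is known to be consistent for discrete covariates, and can be inconsistent otherwise. We determine which kernels make it work for continuous covariates, some of which may be missing. For a continuous, decreasing, strictly positive definite radial kernel, all minimizing bandwidths give strongly consistent classifiers, for all densities, if and only if the tail of the kernel satisfies an explicit condition. Some integrable kernels qualify. The single product kernel $\prod_l(1+|u_l|)^{-1}$ works in every dimension, for any mixture of discrete and continuous covariates, and under any missingness mechanism. No continuous decreasing kernel works for all distributions.

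**Keywords** Classification · Kernel · Missing covariate · Resubstitution · Interpolation · Consistency

## 1 Introduction

Suppose that a label $Y\in\{0,1\}$ is to be predicted from a covariate vector $\mathbf Z$, part of which may be unobserved. A classifier built from an iid sample $D_n$ is strongly consistent if its error probability given $D_n$ converges almost surely to the smallest attainable one. Kernel classifiers in $\mathbb R^s$ with a regular kernel have this property when the bandwidth satisfies $h\to0$ and $nh^s\to\infty$ (Devroye and Krzyżak 1989). Mojirsheibani and Montazeri (2007) extended such results to missing covariates.

The simplest data-driven choice of bandwidth is *resubstitution*, which minimizes the number of errors on the training sample itself. Building on Devroye et al. (1996, Sect. 25.6), Demirdjian and Mojirsheibani (2019, Theorem 5) proved that it is strongly consistent with missing covariates when $\mathbf Z$ is discrete. Their Remark 2 recalls that it can fail otherwise, and suggests that some non-discrete cases may still be favorable.

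We ask which *kernels* are favorable. Is there a fixed bounded kernel for which resubstitution is consistent for every density? The obstacle is that all sufficiently small bandwidths then have training error zero. Every selected classifier therefore reproduces the noisy labels, and the selected bandwidth may be arbitrarily small.

The closest earlier work concerns singular kernels. Devroye et al. (1998) proved that the Hilbert kernel $\|u\|^{-s}$, which has no bandwidth, is weakly consistent for all densities, and Mitra and Sire (2021) found its rate. Their observation that this kernel spreads its weight over many scales is our starting point. Barzilai et al. (2025) showed that other powers fail, because either a few near observations or the distant ones dominate the vote. Our necessity proof uses the same two mechanisms. Devroye and Krzyżak (2002) introduced a product Hilbert kernel for density estimation, and Belkin et al. (2019) combined singular kernels with a conventionally tuned bandwidth. These works do not treat bandwidths chosen by training error. To our knowledge, the characterization of kernels below, the almost sure convergence uniformly over all minimizers, and the result for covariates of mixed type are new.

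Section 2.1 describes the classifiers. Section 2.2 characterizes the radial kernels for which resubstitution is consistent, and Sect. 2.3 treats covariates of mixed type. Examples appear in Sect. 3 and proofs in the Appendix.

## 2 Main results

### 2.1 Resubstitution with missing covariates

Write $\mathbf Z=(\mathbf X',\mathbf V')'\in\mathbb R^{d+p}$, with $d,p\ge1$. The vector $\mathbf X\in\mathbb R^d$ is always available, and $\delta\in\{0,1\}$ indicates whether $\mathbf V$ is. The dependence of $\delta$ on $(\mathbf Z,Y)$ is unrestricted. Put
$$U^{(0)}=\mathbf X,\quad s_0=d,\qquad U^{(1)}=\mathbf Z,\quad s_1=d+p,$$
and let $\mu_j$ be the law of $U^{(j)}$ given $\delta=j$. A pattern $j$ of probability zero is ignored.

Given kernels $K_j$ on $\mathbb R^{s_j}$ and bandwidths $\mathbf h=(h_0,h_1)$, the classifier $\phi_{n,\mathbf h}$ assigns a new observation with $\delta=j$ and $U^{(j)}=u$ to class 1 if
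$$\sum_{i\le n:\ \delta_i=j}(2Y_i-1)\,K_j\Big(\frac{U_i^{(j)}-u}{h_j}\Big)>0, \tag{1}$$
and to class 0 otherwise. This is the rule studied by Demirdjian and Mojirsheibani (2019). Let $L(\phi_{n,\mathbf h})$ be its error probability given $D_n$. Let $L^*$ be the smallest error probability among all classifiers based on $\delta$ and the available covariates.

Fix $0<A<\infty$, and let $\mathcal M_n$ be the set of minimizers over $(0,A]^2$ of
$$\widehat L_n^{(R)}(\mathbf h)=\frac1n\sum_{i=1}^nI\{\phi_{n,\mathbf h}(\mathbf Z_i,\delta_i)\ne Y_i\}.$$
It has the form $\mathcal M_{n,0}\times\mathcal M_{n,1}$. We say that resubstitution is *strongly consistent* if
$$\sup_{\mathbf h\in\mathcal M_n}L(\phi_{n,\mathbf h})\to L^*\quad\text{with probability one.} \tag{2}$$
We say that it *fails* if $\limsup_nEL(\phi_{n,\tilde{\mathbf h}})>L^*$ for every measurable choice $\tilde{\mathbf h}\in\mathcal M_n$ with $\tilde h_j\ge\frac12\sup\mathcal M_{n,j}$, $j=0,1$. The positive results thus allow any tie-breaking. The negative ones exclude even weak consistency when ties are broken in favor of more smoothing.

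A function $w\ge0$ on $\mathbb R^s$ is *block decreasing* if $w(u)\le w(v)$ whenever $|u_l|\ge|v_l|$ for all $l$. A *monotone kernel* is a continuous block decreasing function $K$ with $K(0)=1$ and $K(u)\to0$ as $\|u\|\to\infty$. It is *radial* if $K(u)=k(\|u\|)$ for the Euclidean norm. It is *strictly positive definite* if the matrix $(K(u_i-u_l))$ is positive definite for all distinct points $u_1,\dots,u_q$.

### 2.2 Radial kernels

For a profile $k$ and $\alpha>0$, put $J_\alpha(a,b)=\int_a^bk(r)r^{\alpha-1}dr$. Call $k$ *$s$-critical* if it is positive everywhere and
$$\frac{a^sk(a)+b^sk(b)}{J_s(a,b)}\to0\qquad\text{as } a\to\infty \text{ and } b/a\to\infty. \tag{3}$$
In words, neither rim of a wide and distant spherical shell carries an appreciable share of the kernel's mass in that shell.

**Theorem 1** *For $j=0,1$, let $K_j(u)=k_j(\|u\|)$ be a strictly positive definite monotone kernel, and suppose that $k_j$ is $s_j$-critical. Then resubstitution is strongly consistent whenever neither $\mu_0$ nor $\mu_1$ has a singular continuous component. In particular, this holds whenever $\mathbf Z$ has a density.*

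**Theorem 2** *Let $K_0,K_1$ be radial monotone kernels. If $k_j$ is not $s_j$-critical for some $j$, then resubstitution fails for some distribution under which $\mathbf Z$ has a density.*

**Corollary 1** *For strictly positive definite radial monotone kernels, (2) holds for all distributions under which $\mathbf Z$ has a density if and only if $k_0$ is $d$-critical and $k_1$ is $(d+p)$-critical.*

A critical kernel can be integrable (Example 2). It then has two separate ranges of good bandwidths, and in one of them the condition $nh^s\to\infty$ is reversed.

**Corollary 2** *Consider complete data in $\mathbb R^s$, an integrable radial monotone kernel with an $s$-critical profile, and nonrandom bandwidths $h_n\to0$. If $nh_n^s\to\infty$ or $nh_n^s\to0$, the kernel classifier is strongly consistent whenever the covariate has a density. If $nh_n^s$ has a limit in $(0,\infty)$, it is not weakly consistent for some such distribution.*

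**Remark 1** Part of the proof of Theorem 1 is that resubstitution avoids the gap in Corollary 2 whenever the continuous component has noisy labels. Positive definiteness is needed only for minimizers that stay away from zero. It can be dropped if $A$ is replaced by any sequence $A_n\to0$.

### 2.3 Covariates of mixed type

Condition (3) depends on the number of continuous coordinates. That number changes with the missingness pattern, and may also vary between observations, as with censored or zero-inflated variables.

Say that a law on $\mathbb R^s$ is of *mixed type* if it is absolutely continuous with respect to $(\lambda+\#_S)^{\otimes s}$. Here $\lambda$ is Lebesgue measure and $\#_S$ is counting measure on some countable set $S\subset\mathbb R$. All discrete laws and all laws with a density are of mixed type. The next result requires no knowledge of $S$ or of which coordinates are discrete.

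**Theorem 3** *For $j=0,1$, let*
$$K_j(u)=\prod_{l=1}^{s_j}\frac1{1+|u_l|}. \tag{4}$$
*Then resubstitution is strongly consistent whenever the law of $\mathbf Z$ is of mixed type.*

No radial monotone kernel can replace (4), and some restriction on the distribution is unavoidable.

**Theorem 4** *For any monotone kernels $K_0,K_1$, there is a distribution for which resubstitution fails. If $K_1$ is radial, the law of $\mathbf Z$ can be taken to be of mixed type.*

**Remark 2** The proofs treat each missingness pattern separately, so Theorems 1 and 3 extend to any finite number of patterns. They also hold if all patterns must share one bandwidth. Indeed, each $\mathcal M_{n,j}$ contains all small bandwidths, so the common minimizers form the set $\bigcap_j\mathcal M_{n,j}$.

We claim no rate of convergence. The logarithmic rate of the Hilbert kernel (Mitra and Sire 2021) suggests that convergence can be slow.

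## 3 Examples

**Example 1** Suppose that $r^sk(r)$ is slowly varying. For fixed $t>1$,
$$J_s(a,ta)\sim a^sk(a)\log t,\qquad J_s(b/t,b)\sim b^sk(b)\log t.$$
The upper limit in (3) is therefore at most $2/\log t$ for every $t$, and $k$ is $s$-critical.

The kernels $(1+\|u\|^2)^{-\beta/2}$, $\beta>0$, are mixtures of Gaussian kernels and hence strictly positive definite. Direct integration shows that they satisfy (3) only for $\beta=s$. Exponential kernels $e^{-\|u\|^\alpha}$ and compactly supported kernels are never critical.

**Example 2** The kernel
$$K(u)=(1+\|u\|^2)^{-s/2}\{1+\log(1+\|u\|^2)\}^{-2}$$
is $s$-critical by Example 1. It is a completely monotone function of $\|u\|^2$, so it too is a Gaussian mixture. It is integrable and radially decreasing, and hence regular in the usual sense. Both Theorem 1 and Corollary 2 apply to it.

**Example 3** The first simulation model of Demirdjian and Mojirsheibani (2019) has normal covariates with $d=p=1$. Theorem 1 covers it with $K_0(x)=(1+x^2)^{-1/2}$ and $K_1(z)=(1+\|z\|^2)^{-1}$. Their second model has one binary and two continuous covariates, and is covered by Theorem 3. Their simulations use Gaussian kernels and a fixed finite grid of bandwidths, a setting that our results do not address.

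## Appendix: Proofs

Both the training error and the error probability of (1) are sums of two terms. The $j$th involves only $h_j$ and the observations with $\delta_i=j$. These observations form an iid sequence, and their number tends to infinity almost surely. It therefore suffices to prove the positive results for complete data. For the negative results we take $\delta\equiv j$, with $\mathbf V$ uniform on a cube and independent of $(\mathbf X,Y)$ if $j=0$.

So let $(U,\sigma),(U_1,\sigma_1),\dots$ be iid in $\mathbb R^s\times\{-1,1\}$, where $\sigma=2Y-1$. We call an observation positive or negative according to its $\sigma$. Let $\mu$ be the law of $U$, let $\mathcal A$ be its set of atoms, and let $\mu_c$ be its restriction to $\mathcal A^c$. Put $\mu_\pm(B)=P\{U\in B,\sigma=\pm1\}$, and let $f_\pm$ be the densities of the absolutely continuous parts of $\mu_\pm$. Define
$$\tau(u)=E(\sigma\mid U=u),\qquad F_{n,h}(u)=\sum_{i\le n}\sigma_iK\Big(\frac{U_i-u}h\Big).$$
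From now on $\mathcal M_n\subset(0,A]$. The excess error of the rule $I\{F_{n,h}>0\}$ is
$$\int|\tau|\,\big|I\{F_{n,h}>0\}-I\{\tau>0\}\big|\,d\mu. \tag{5}$$
We write $\lambda$ for Lebesgue measure in any dimension, $Q_r=[-r,r]^s$, and $c_s$ for the area of the unit sphere.

Two standard inequalities will be used.

- **McDiarmid (1989).** If replacing one of $n$ independent arguments changes a statistic $T$ by at most $c$, then $P\{T-ET\ge t\}$ and $P\{T-ET\le-t\}$ are at most $e^{-2t^2/(nc^2)}$.
- **Esseen (1966);** see also Tao and Vu (2006, Chap. 7). A random vector in $\mathbb R^q$ with characteristic function $\varphi$ falls in any given unit ball with probability at most $C(q,t_0)\int_{\|t\|\le t_0}|\varphi(t)|\,dt$, for every $t_0>0$.

We begin with six lemmas, whose proofs follow those of the theorems. Throughout, $K$ is a monotone kernel.

**Lemma 1** *A bandwidth in $(0,A]$ belongs to $\mathcal M_n$ if and only if the rule returns the majority label at each observed value of $U$ that has a strict majority. All sufficiently small bandwidths do so. Almost surely, every minimizer classifies correctly all observations outside $\mathcal A$, and the contribution of $\mathcal A$ to (5) tends to zero uniformly over $\mathcal M_n$.*

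**Lemma 2** *If $K$ is strictly positive definite and $0<h_*<A$, then almost surely*
$$\sup_{h\in\mathcal M_n,\ h\ge h_*}P\{U\notin\mathcal A,\ \sigma F_{n,h}(U)\le0\mid D_n\}\to0,$$
*where $\sup\emptyset=0$.*

Consider a sequence $w_n$ of Borel block decreasing functions, indexed by an infinite set of integers. Call it *admissible* if there are $t_n>0$ with
$$\frac{t_n}n\to0,\qquad n\lambda\{u\in Q_1:w_n(u)>t_n\}\to0,\qquad\int_{Q_r}\min(w_n,t_n)\to1\quad(0<r\le1). \tag{6}$$

**Lemma 3** *Let $(U_i,\xi_i)$ be iid in $\mathbb R^s\times[-1,1]$. Let $f$ be the density of the absolutely continuous part of the signed measure $\nu(B)=E[\xi_1I\{U_1\in B\}]$. Almost surely, for all admissible sequences simultaneously,*
$$\frac1n\sum_{i\le n}\xi_iw_n(U_i-\cdot)\to f$$
*in Lebesgue measure on bounded sets.*

**Lemma 4** *Let $K$ be radial, positive and integrable, and suppose that $\lambda\{f_+f_->0\}>0$. For each $M\ge1$, almost surely, $\mathcal M_n\cap[n^{-1/s}/M,\,Mn^{-1/s}]=\emptyset$ for all large $n$.*

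In the last two lemmas $K$ is radial. Fix $0<r_1<r_2$ with $k(r_1)\ge7/8$ and $k(r_2)\le1/8$, and put $\Gamma=8r_2/r_1$. Call a bandwidth $\bar h$ *$(n,c)$-bad* for a law of $(U,\sigma)$ if, for every integer $m\in[3n/4,n]$,
$$P\Big\{\tau(U)\ge\tfrac12\ \text{ and }\ F_{m,h}(U)\le-\tfrac n4\,k(\Gamma/\bar h)\ \text{ for all }h\in[\bar h/\Gamma,\bar h]\Big\}\ge c. \tag{7}$$

**Lemma 5** *Let $P_*$ be a law under which $U$ is bounded and has no atoms. Suppose that, for some $c>0$ and every large $n$, it has arbitrarily small $(n,c)$-bad bandwidths. Then resubstitution fails for a mixture of $P_*$ with a law under which $U$ has a density.*

**Lemma 6** *Suppose that $\tau\equiv1/2$ and that the support of $\mu$ has diameter at most 1. Suppose also that*
$$C^{-1}r^\alpha\le\mu\{v:\|v-u\|\le r\}\le Cr^\alpha$$
*for all $u$ in the support and $0<r\le1$. For each $C'$ there is $c>0$ such that, for all large $n$, the bandwidth $n^{-1/\alpha}/a$ is $(n,c)$-bad whenever $a>0$ and*
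$$J_\alpha(a,n^{1/\alpha}a)\le C'a^\alpha k(a). \tag{8}$$

### Proof of Theorem 1

We use countably many instances of Lemmas 1–4 and of the strong law of large numbers. Fix an outcome for which all of them hold. It suffices to show that any choice of $h_n\in\mathcal M_n$ along a subsequence has a further subsequence on which (5) tends to zero.

Lemma 1 handles the atoms, and Lemma 2 handles bandwidths bounded away from zero. We may thus assume that
$$b_n:=1/h_n\to\infty,\qquad a_n:=n^{-1/s}/h_n\to a\in[0,\infty].$$
Write $\psi(r)=r^sk(r)$ and $J=J_s$.

*Case (i): $a\in\{0,\infty\}$, or $K$ is not integrable.* For fixed $\epsilon\in(0,1)$ we have $\psi(\epsilon a_n)/J(\epsilon a_n,b_n)\to0$. If $a=\infty$, this is (3), since $b_n/a_n=n^{1/s}$. If $a=0$, the numerator tends to zero and the denominator is eventually at least $J(1,2)$. In the remaining case the numerator is bounded and the denominator diverges.

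Choose $\epsilon_n\to0$ so slowly that, with $J_n=J(\epsilon_na_n,b_n)$,
$$\psi(\epsilon_na_n)/(\epsilon_n^sJ_n)\to0.$$
Put $T_n=k(\epsilon_na_n)$ and
$$I_n=\int_{Q_1}\min\{K(u/h_n),T_n\}\,du\ \ge\ c_sh_n^sJ_n.$$
We verify (6) for $w_n=K(\cdot/h_n)/I_n$ and $t_n=T_n/I_n$. Since $nh_n^s=a_n^{-s}$,
$$t_n/n\le\psi(\epsilon_na_n)/(c_s\epsilon_n^sJ_n)\to0.$$
The set $\{w_n>t_n\}$ lies in a ball of radius $\epsilon_nn^{-1/s}$, which gives the second condition. For the third, let $0<r<1$ and $a_n'=\max(a_n,\sqrt{b_n})$. Then $a_n'\to\infty$ and $rb_n/a_n'\to\infty$, so by (3),
$$\int_{Q_1\setminus Q_r}w_n\le\frac{2^sk(rb_n)}{I_n}\le\frac{2^s\psi(rb_n)}{c_sr^sJ(a_n',rb_n)}\to0.$$

Lemma 3 with $\xi=\sigma$ now gives $F_{n,h_n}/(nI_n)\to f_+-f_-$ in measure on bounded sets. Since $\tau\,d\mu_c=(f_+-f_-)\,d\lambda$, the contribution of $\mathcal A^c$ to (5) tends to zero.

*Case (ii): $0<a<\infty$ and $K$ is integrable.* By Lemma 4, this case arises only if $f_+f_-=0$ almost everywhere. Let $G$ be a compact subset of $\{f_+>0,f_-=0\}\setminus\mathcal A$, so that $\mu_-(G)=0$. Let $G^r$ be its open $r$-neighborhood. The total negative weight
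$$N_n(u)=\sum_{i\le n:\,\sigma_i=-1}K((U_i-u)/h_n)$$
satisfies
$$\int_GN_n\le nh_n^s\Big[\frac{\|K\|_1}n\,\#\{i\le n:\sigma_i=-1,\ U_i\in G^r\}+\int_{\|v\|\ge r/h_n}K\Big].$$
The right side tends to $a^{-s}\|K\|_1\mu_-(G^r)$. Letting $r\downarrow0$ through the rationals gives $\int_GN_n\to0$. Hence there are $\epsilon_n\to0$ with $\lambda\{u\in G:N_n(u)>\epsilon_n\}\to0$.

Choose $R_n\to\infty$ so slowly that $R_nh_n\to0$ and, eventually, $k(R_n)>\epsilon_n$. The uniform densities on the centered balls of radius $R_nh_n$ are admissible. Apply Lemma 3 to them with $\xi=I\{\sigma=1\}$. It follows that every $u\in G$ outside a set of measure $o(1)$ has a positive observation within distance $R_nh_n$. Therefore $F_{n,h_n}\ge k(R_n)-\epsilon_n>0$ on $G$, outside a set of measure $o(1)$.

The same argument applies with the signs exchanged. Countably many such sets $G$ exhaust $\mu_c$, so (5) tends to zero. □

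### Proof of Theorem 2

If $k$ is not $s$-critical, there is a constant $C'$ for which one of the following holds.

(a) For every $t>1$ there are arbitrarily large $a$ with $J_s(a,ta)\le C'a^sk(a)$.

(b) The profile $k$ is positive, and for every $t>1$ there are arbitrarily large $b$ with $J_s(b/t,b)\le C'b^sk(b)$.

Indeed, (a) is trivial if $k$ vanishes somewhere. Otherwise take a sequence violating (3), pass to a subsequence on which the same term of the numerator is the larger, and shorten the interval of integration.

In case (a), apply Lemmas 6 and 5 with $\alpha=s$ and $\mu$ uniform on a ball of diameter 1.

In case (b), take disjoint closed balls $B_+$ and $B_-$ whose union has diameter at most 1. Let $P\{\sigma=1\}=\beta\le1/10$, and let $U$ be uniform on $B_\pm$ given $\sigma=\pm1$. Given $n$, take $t=n^{2/s}$, choose $b$ as in (b), and put $\bar h=\Gamma/b$.

Fix $u\in B_+$, and consider $m\in[3n/4,n]$ observations. With probability $1-o(1)$, uniformly in $u$ and $m$, at least $n/2$ of them are negative and no positive one lies within $\Gamma/t$ of $u$. For $h\ge\bar h/\Gamma$, each negative observation has weight at least $k(b)=k(\Gamma/\bar h)$.

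At bandwidth $\bar h$, the positive observations farther than $\Gamma/t$ from $u$ have expected total weight at most
$$\frac{n\beta c_s}{\lambda(B_+)}\,\bar h^sJ_s(b/t,b)\le C''\beta nk(b),\qquad C''=\frac{c_s\Gamma^sC'}{\lambda(B_+)}.$$
Take $\beta\le1/(8C'')$. With probability at least $1/2$, this weight is at most $nk(b)/4$, and the same is then true for all $h\le\bar h$. Thus $\bar h$ is $(n,\beta/4)$-bad for large $n$. Since $b$ can be arbitrarily large, Lemma 5 applies. □

### Proof of Corollary 2

Case (i) in the proof of Theorem 1 uses neither positive definiteness nor $h_n\in\mathcal M_n$. This proves the first assertion.

For the second, $a_n=n^{-1/s}/h_n$ has a limit in $(0,\infty)$. Since $J_s(0,\infty)<\infty$ and $k>0$, (8) holds with $\alpha=s$, $a=a_n$ and a fixed $C'$. Take $\tau\equiv1/2$ and $\mu$ uniform on a ball of diameter 1. By Lemma 6 and (5), the expected excess error is eventually at least $c/2$. □

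### Proof of Theorem 3

The identity $(1+|t|)^{-1}=\int_0^\infty e^{-x}e^{-x|t|}dx$ shows that each factor in (4) is the characteristic function of a mixture of Cauchy densities. Hence $K$ is the characteristic function of a positive density, and is strictly positive definite. If the law of $\mathbf Z$ is of mixed type, so are $\mu_0$ and $\mu_1$. As in the proof of Theorem 1, it remains to treat the non-atomic part of (5) along a sequence $h=h_n\to0$.

*Step 1: admissibility.* Fix a dimension $q\ge1$. The function
$$W(v)=\prod_{l\le q}\frac{1+h}{h+|v_l|}$$
is a positive multiple of the $q$-dimensional kernel (4) at bandwidth $h$. On each orthant of $Q_1$, substitute
$$y_l=\log\frac{1+h}{h+|v_l|}\in[0,b],\qquad b=\log(1+1/h).$$
Then $W=e^{|y|}$, where $|y|=\sum_ly_l$. After summing over the orthants, $W\,dv$ becomes $c\,dy$ with $c=2^q(1+h)^q$.

Let $V(x)=\lambda\{y\in[0,b]^q:|y|\le x\}$. Contraction toward the origin gives $V(x+t)\le(1+t/x)^qV(x)$. For $x\ge1$, therefore,
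$$e^x\lambda\{v\in Q_1:W>e^x\}=c\int_0^\infty e^{-t}\{V(x+t)-V(x)\}\,dt\le cC_q\frac{V(x)}x, \tag{9}$$
where $C_q$ depends only on $q$.

For large $n$ we have $V(1)=1/q!$. Since $V$ is bounded and continuous, there is $x_n\ge1$ with
$$\sqrt{x_n}\,e^{x_n}=nV(x_n).$$
The right side is at least $n/q!$, so $x_n\to\infty$. Put
$$I_n=\int_{Q_1}\min(W,e^{x_n})\ge cV(x_n),\qquad w_n=W/I_n,\qquad t_n=e^{x_n}/I_n.$$
Then $t_n/n\le1/(c\sqrt{x_n})$. By (9), $n\lambda\{v\in Q_1:w_n>t_n\}\le cC_q/\sqrt{x_n}$.

On $Q_1\setminus Q_r$, some $y_l$ is at most $\log(2/r)$ once $h\le1$. Put $\theta_n=\min(b,x_n)$, so that $\theta_n\to\infty$ and $V(x_n)\ge(\theta_n/q)^q$. Treating the regions $|y|\le x_n$ and $|y|>x_n$ separately gives
$$\int_{Q_1\setminus Q_r}\min(w_n,t_n)\le\frac{q\log(2/r)\,\theta_n^{q-1}}{(\theta_n/q)^q}+\frac{C_q}{x_n}\to0.$$
Thus $w_n$ is admissible.

*Step 2: stratification.* For $D\subset\{1,\dots,s\}$ and $a\in S^D$, consider the set
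$$\{u:\ u_D=a,\ u_l\notin S\text{ for }l\notin D\}.$$
These countably many sets partition $\mathbb R^s$. By dominated convergence, it suffices to show that the contribution of each to (5) vanishes. If $D=\{1,\dots,s\}$, the set is a single point and Lemma 1 applies.

Otherwise let $C=D^c$. On the set in question, $\mu_\pm$ have Lebesgue densities $g_\pm$ in the variable $v=u_C$. Put
$$\omega_h(u)=\prod_{l\in D}(1+|u_l-a_l|/h)^{-1}.$$
With $w_n$ from Step 1 in dimension $|C|$, the function $F_{n,h}(a,v)$ is a positive multiple of
$$\frac1n\sum_{i\le n}\sigma_i\omega_h(U_i)\,w_n(U_{i,C}-v). \tag{10}$$
Define $\xi^{(0)}=\sigma I\{U_D=a\}$ and $\xi^{(j)}=\omega_{1/j}(U)I\{U_D\ne a\}$ for $j\ge1$. For $h\le1/j$,
$$|\sigma\omega_h(U)-\xi^{(0)}|\le\xi^{(j)}.$$

Apply Lemma 3 to each pair $(U_C,\xi^{(j)})$. For $j=0$ the limit is $g_+-g_-$, because the vectors $v$ having a coordinate in $S$ form a Lebesgue null set. For $j\ge1$ the limit is nonnegative and has integral at most $E\xi^{(j)}$, which tends to zero as $j\to\infty$. Hence (10) converges to $g_+-g_-$ in measure on bounded sets, and the contribution to (5) vanishes. Only countably many instances of Lemma 3 have been used. □

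### Proof of Theorem 4

We first show that, if $k$ is $s$-critical and $0<\alpha<s$, then for some $C'$,
$$J_\alpha(a,\infty)\le C'a^\alpha k(a)\quad\text{for all large }a. \tag{11}$$
Put $\epsilon=(s-\alpha)/2$ and $g(x)=e^{sx}k(e^x)$. By (3), there is $T>0$ such that $H(x)=\int_x^{x+T}g$ satisfies
$$g(x)+g(x+T)\le\epsilon H(x)$$
for all large $x$. In particular, $H'\le\epsilon H$. Monotonicity of $k$ gives $H(x)\le Te^{sT}g(x)$. For $y\ge0$, therefore,
$$g(x+y)\le\epsilon H(x+y)\le\epsilon Te^{sT}e^{\epsilon y}g(x).$$
This says that $k(ta)\le Ct^{\epsilon-s}k(a)$ for $t\ge1$ and large $a$. Integration gives (11).

Now take $\delta\equiv1$ and $k(r)=K_1(r,0,\dots,0)$. If $k$ is not 1-critical, place the one-dimensional example from the proof of Theorem 2 on the first coordinate axis. The resulting law is of mixed type.

If $k$ is 1-critical, use (11) with $\alpha=\log2/\log3$. The middle-thirds Cantor distribution satisfies the hypothesis of Lemma 6 with this $\alpha$. Lemma 5, in dimension one, then provides an example on the same axis.

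Finally, let $K_1$ be radial. By (11) with $\alpha=1$, a $(d+p)$-critical profile cannot be 1-critical. So if $k$ is 1-critical, Theorem 2 provides an example with a density. □

### Proof of Lemma 1

Any classifier makes at least as many training errors as the sum of the minority counts at the observed values. Equality holds exactly under the stated condition. That condition holds for all small $h$, because $F_{n,h}(u)\to\sum_{i:U_i=u}\sigma_i$ as $h\to0$.

Almost surely, no value outside $\mathcal A$ is observed twice. At each atom with $\tau\ne0$, the majority label is eventually the sign of $\tau$. Dominated convergence completes the proof. □

### Proof of Lemma 2

Fix $\epsilon\in(0,1)$, and put $\ell=\lceil\log^2n\rceil$ and $m=n-\ell$. We first show that, uniformly in $h\in[h_*,A]$,
$$P\big\{\mu_c(|F_{m,h}|\le2\ell^2)>\epsilon\big\}=O(\ell^{10}n^{-5/2}). \tag{12}$$

Let $\mathbf u=(u_1,\dots,u_6)$ consist of distinct points of the support of $\mu$, and put
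$$\zeta=\big(\sigma K((U-u_r)/h)\big)_{r\le6}.$$
If $\sum_rc_r\zeta_r=0$ almost surely, then by continuity $\sum_rc_rK((u-u_r)/h)$ vanishes on the support. In particular it vanishes at $u_1,\dots,u_6$, and strict positive definiteness forces all $c_r=0$. Thus $E\zeta\zeta'$ is positive definite.

The covariance matrix of $\zeta$ differs from $E\zeta\zeta'$ by a matrix of rank at most one. Its fifth largest eigenvalue is therefore positive. This eigenvalue is continuous in $(h,\mathbf u)$, so its minimum $\gamma(\mathbf u)$ over $h\in[h_*,A]$ is positive for $\mu_c^6$-almost every $\mathbf u$. Choose $\gamma>0$ with $\mu_c^6\{\gamma(\mathbf u)<\gamma\}\le\epsilon^6/2$.

When $\gamma(\mathbf u)\ge\gamma$, project $\zeta$ onto five leading eigenvectors of its covariance matrix. The projection has norm at most $\sqrt6$ and covariance at least $\gamma$ times the identity. Symmetrization and the inequality $\cos x\le1-x^2/3$, valid for $|x|\le1$, show that its characteristic function satisfies
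$$|\varphi(t)|^2\le1-2\gamma\|t\|^2/3\qquad(\|t\|\le1/5).$$
By Esseen's inequality, a sum of $m$ copies falls in any unit ball with probability $O(m^{-5/2})$. Covering a ball of radius $2\sqrt6\,\ell^2$ by unit balls gives
$$P\{|F_{m,h}(u_r)|\le2\ell^2\text{ for all }r\le6\}=O(\ell^{10}n^{-5/2}).$$
On the event in (12), the tuples that satisfy these six inequalities and have $\gamma(\mathbf u)\ge\gamma$ carry $\mu_c^6$-measure at least $\epsilon^6/2$. Fubini's theorem and Markov's inequality now give (12).

Next, $\Psi(h)=EK((U_1-U_2)/h)$ is continuous and nondecreasing, with values in $[0,1]$. Choose $h_*=x_0<\dots<x_N=A$, with $N\le n$, so that each increment of $\Psi$ is at most $1/n$. Put
$$\Delta_l(u)=\sum_{i\le m}\Big[K\Big(\frac{U_i-u}{x_l}\Big)-K\Big(\frac{U_i-u}{x_{l-1}}\Big)\Big].$$
For $h\in[x_{l-1},x_l]$ we have $|F_{n,h}-F_{m,x_l}|\le\ell+\Delta_l$.

The variable $\int\Delta_l\,d\mu$ is a sum of independent $[0,1]$-valued variables and has mean at most 1. By Chernoff's bound, it exceeds $\ell$ with probability at most $e^{e-1-\ell}$. When it does not, $\mu\{\Delta_l>\ell^2\}\le1/\ell$.

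The set
$$B_l=\{(u,y)\in\mathcal A^c\times\{-1,1\}:\ \Delta_l(u)\le\ell^2,\ yF_{m,x_l}(u)<-2\ell^2\}$$
depends only on the first $m$ observations. An observation in $B_l$ is misclassified for every $h\in[x_{l-1},x_l]$, and then this interval contains no minimizer. The probability that $B_l$ has mass greater than $\epsilon$ and yet misses the last $\ell$ observations is at most $(1-\epsilon)^\ell$.

These two bounds and (12), taken at $h=x_l$, are summable over $l\le N$ and $n$. Almost surely, therefore, for all large $n$, every minimizer $h\in[x_{l-1},x_l]$ satisfies
$$
\begin{aligned}
P\{U\notin\mathcal A,\ \sigma F_{n,h}(U)\le0\mid D_n\}
&\le P\{(U,\sigma)\in B_l\mid D_n\}+\mu\{\Delta_l>\ell^2\}+\mu_c\{|F_{m,x_l}|\le2\ell^2\}\\
&\le2\epsilon+1/\ell.
\end{aligned}
$$
Since $\epsilon$ is arbitrary, the lemma follows. □

### Proof of Lemma 3

We combine the bounded difference argument of Devroye (1991) with a geometric grid as in Birgé (1987). It suffices to work on one cube $G$ of side $1/2$.

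*Step 1: a uniform law of large numbers.* Fix a rational $\gamma\in(0,1)$. For $0\le g\le\gamma n$ with $\int g\le2$, put
$$R_n(g)=\int_G\Big|\frac1n\sum_{i\le n}\xi_ig(U_i-u)-\int g(z-u)\,\nu(dz)\Big|\,du.$$
By the Cauchy–Schwarz inequality, $ER_n(g)\le(n^{-1}\int g^2)^{1/2}\le\sqrt{2\gamma}$. Replacing one observation changes $R_n(g)$ by at most $4/n$, so
$$P\{R_n(g)>\sqrt{2\gamma}+\gamma\}\le e^{-n\gamma^2/8}.$$
Also, $|R_n(g)-R_n(g')|\le2\|g-g'\|_1$.

Let $\mathcal G_{n,\gamma}$ consist of those $g$ as above that are block decreasing and vanish outside $Q_1$. Choose $\theta\in(0,1)$ with $2(1-\theta^s)\le\gamma/2$, and let $N=O(\log n)$ satisfy $\theta^N\le n^{-2}$.

For $g\in\mathcal G_{n,\gamma}$, define $\underline g(u)=0$ if $u\notin Q_1$ or some $|u_l|\le\theta^N$. At other points, round each $|u_l|$ up to a power of $\theta$, evaluate $g$ there, and round the value down to a multiple of $1/n$. Then $0\le\underline g\le g$, and $\underline g(u)\ge g(u/\theta)-1/n$ when all $|u_l|>\theta^N$. For large $n$, consequently,
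$$\|g-\underline g\|_1\le2(1-\theta^s)+(s+1)2^s/n\le\gamma.$$
There are at most $(n^2+1)^{N^s}=e^{o(n)}$ functions $\underline g$. By the Borel–Cantelli lemma, almost surely and for all rational $\gamma\in(0,1)$,
$$\limsup_n\ \sup_{g\in\mathcal G_{n,\gamma}}R_n(g)\le\sqrt{2\gamma}+3\gamma. \tag{13}$$
The rest of the argument is deterministic.

*Step 2: truncated weights.* Let $w_n$ be admissible and put $g_n=\min(w_n,t_n)I_{Q_1}$. By (13), $R_n(g_n)\to0$. By (6), the $g_n$ form an approximate identity, so $g_n*f\to f$ in $L_1$.

Up to total variation $\epsilon$, the singular part of $\nu$ is carried by a compact null set. The convolution of $g_n$ with the portion on this set tends to zero in $L_1$ outside any neighborhood of the set. Its convolution with the remainder has $L_1$ norm at most $2\epsilon$ for large $n$. Hence $g_n*\nu\to f$ in measure. This proves the assertion with $g_n$ in place of $w_n$.

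*Step 3: removing the truncation.* The integral of a block decreasing function over a cube of given side is a block decreasing function of the cube's center. This is elementary in one dimension and follows in general from Fubini's theorem. For every $z$, therefore,
$$\lambda\{u\in G:w_n(z-u)>t_n\}\le\lambda\{u\in Q_1:w_n(u)>t_n\}=o(1/n).$$
Thus truncation at $t_n$ changes the sample average only on a subset of $G$ of measure $o(1)$.

If the cube $z-G$ is not contained in $Q_1$, some coordinate of its center exceeds $3/4$ in absolute value. The integral of $\min(w_n,t_n)$ over that cube is then at most its integral over $Q_1\setminus Q_{1/2}$, which tends to zero. So the restriction to $Q_1$ changes the average by $o(1)$ in $L_1(G)$. □

### Proof of Lemma 4

Partition $\mathbb R^s$ into cubes $B$ of side $\rho=n^{-1/s}$, and put
$$q_B(z)=k\big(\operatorname{dist}(z,B)/(M\rho)\big).$$
Since $K$ is integrable and monotone, $C_1=\sup_z\sum_Bq_B(z)$ is finite. By scaling, it does not depend on $n$.

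Let $P_B$ be the number of positive observations in $B$. Put $N_B=\sum_{i\le n:\sigma_i=-1}q_B(U_i)$ and $\kappa=k(M\sqrt s)>0$. For every $h\in[\rho/M,M\rho]$ we have $F_{n,h}\ge\kappa P_B-N_B$ on $B$. Define
$$\Lambda=\sum_BI\{B\setminus\mathcal A\text{ contains a negative observation}\}\,\min\{1,(\kappa P_B-N_B)^+\}.$$
By Lemma 1, if $\Lambda>0$ then no such $h$ is a minimizer. Replacing one observation changes $\Lambda$ by at most $2+2C_1$. By McDiarmid's inequality and the Borel–Cantelli lemma, it suffices to show that $\liminf E\Lambda/n>0$.

Choose $\gamma>0$ and a bounded set $G$ of positive measure on which $f_\pm\ge2\gamma$. By Lebesgue's density theorem, for large $n$ at least $n\lambda(G)/2$ cubes have half or more of their volume in $G$. Put $C_2=4C_1/\lambda(G)$. Since $\sum_BEq_B(U)\le C_1$, at most $n\lambda(G)/4$ cubes have $Eq_B(U)>C_2/n$. Thus at least $n\lambda(G)/4$ cubes satisfy
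$$\mu_\pm(B\setminus\mathcal A)\ge\gamma/n,\qquad\mu(B)\le Eq_B(U)\le C_2/n.$$

Fix such a cube and an integer $R\ge(3+4C_2)/\kappa$. Consider the event that $B$ contains exactly $R$ positive observations and one negative observation, the latter outside $\mathcal A$. Its probability is at least
$$n\binom{n-1}R(\gamma/n)^{R+1}(1-C_2/n)^n,$$
which is bounded away from zero. Given this event, the other observations are iid and conditioned to avoid $B$. Hence $N_B$ has conditional mean at most $1+2C_2$ for large $n$. With conditional probability at least $1/2$, we have $N_B\le2+4C_2$, and then $B$ contributes 1 to $\Lambda$. □

### Proof of Lemma 5

We add small, remote clusters that fix the largest minimizer at selected sample sizes.

Let $n_j=(j+3)!$ for $j\ge1$, so that $\sum_j1/n_j<1/16$. Choose $d_j\ge\Gamma$ with $n_jk(d_j/A)\le1/8$. Choose unit balls $G_j$ at distance at least $d_j$ from the covariate support of $P_*$ and from $G_1,\dots,G_{j-1}$.

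Cluster $j$ has mass $1/n_j$ and labels given by independent fair coins. Its covariate is uniform on a ball of diameter $r_1\bar h_j$ inside $G_j$, where $\bar h_j\le\min(A,1/r_1)$ will be chosen below. The remaining mass goes to $P_*$.

At sample size $n=n_j$, let $E_j$ be the following event: no later cluster is sampled, and cluster $j$ contains exactly three observations, two positive and one negative, at mutual distances at least $r_1\bar h_j/4$. Its probability does not depend on the $\bar h_i$. Since $n_j\sum_{i>j}1/n_i\to0$, we have $\liminf_jP(E_j)>0$.

Given $E_j$, the other $n-3$ observations are iid from a law that has no covariate atoms and depends only on $\bar h_1,\dots,\bar h_{j-1}$. We may therefore choose the $\bar h_j$ recursively so that, for large $j$, two conditions hold:

- $\bar h_j$ is $(n_j,c)$-bad for $P_*$;
- with conditional probability at least $1-1/j$, all mutual weights among the other $n-3$ observations at bandwidth $\bar h_j$ are at most $1/(2n)$.

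Suppose that $E_j$ and the latter event occur. For $h\in[\bar h_j,A]$, at the negative observation in cluster $j$,
$$F_{n,h}\ge-1+\tfrac{14}8-\tfrac18>0.$$
So no such $h$ is a minimizer. At $h=2\bar h_j/\Gamma$, the mutual weights within cluster $j$ are at most $k(r_2)\le1/8$. Every observation's own weight, which is 1, then exceeds the total weight of all the others. So this $h$ is a minimizer. Consequently, any $\tilde h\in\mathcal M_n$ with $\tilde h\ge\frac12\sup\mathcal M_n$ lies in $[\bar h_j/\Gamma,\bar h_j]$.

Given $E_j$, the number $m$ of observations from $P_*$ is at least $3n/4$ with probability tending to one. Given $m$ as well, these observations are iid from $P_*$. When $m\ge3n/4$ and $h\le\bar h_j$, the remaining observations contribute at most $\frac n4k(\Gamma/\bar h_j)$ to $F_{n,h}$ on the support of $P_*$. By (5) and (7), the expected excess error at $n=n_j$ is at least
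$$\tfrac12\cdot\tfrac{15}{16}\,P(E_j)\,(c-o(1)).\qquad\square$$

### Proof of Lemma 6

Put $\rho=n^{-1/\alpha}$, $\bar h=\rho/a$ and $q(r)=k(\max(r,\rho)/\bar h)$. Fix $u$ in the support. Since $q$ is nonincreasing, the upper bound on the mass of balls and (8) give
$$nEq(\|U_1-u\|)\le nC\alpha\int_0^1q(r)r^{\alpha-1}dr\le C_3k(a),\qquad C_3=C(1+\alpha C').$$
All distances are at most $1\le\Gamma$, so this also gives $nk(\Gamma/\bar h)\le C_3k(a)$.

Fix an integer $R\ge5C_3$. Consider the event that exactly $R$ of the $m$ observations lie within $\rho$ of $u$, and that all of these are negative and lie within $\rho/\Gamma$ of $u$. Its probability is at least
$$\binom mR(4C\Gamma^\alpha n)^{-R}(1-C/n)^n,$$
which is bounded away from zero for large $n$ and $m\in[3n/4,n]$. For $h\ge\bar h/\Gamma$, each of these $R$ observations has weight at least $k(a)$.

Given this event, the total weight of the other observations at bandwidth $\bar h$ has mean at most $2C_3k(a)$ for large $n$. With conditional probability at least $1/2$, it is at most $4C_3k(a)$. In that case, for all $h\in[\bar h/\Gamma,\bar h]$,
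$$F_{m,h}(u)\le-C_3k(a)\le-nk(\Gamma/\bar h).$$
Integrating over $u$ gives (7). □
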